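# A Short Proof of Clusterwise False Discovery Rate Control in the Poisson Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A scan of spatial data reports clusters, and one would like to bound the expected fraction of them that are due to noise. Siegmund, Zhang and Yakir gave a threshold rule that does this when the false discoveries form a Poisson process in the threshold, independent of the true ones. The main theorem of Chouldechova's thesis extends the guarantee to procedures that first thin out unconvincing clusters, such as small ones. Both proofs use optional stopping in continuous time. We replace this by a comparison of two Poisson probabilities, which also gives an exact formula for the false discovery rate.

For thinning, we assume that the null clusters, followed through all thresholds, are Poisson in number and iid. We also assume that a cluster retained at one threshold is retained at every lower one. Examples show that neither the independence of the clusters nor this monotonicity can be dropped.

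## 1 Introduction

In genomics, brain imaging and disease mapping, a discovery is usually a region where a smoothed statistic exceeds a threshold. The relevant error rate is then the *clusterwise false discovery rate* (FDR), the expected proportion of reported regions that contain no signal. Chouldechova [6] shows that the FDR procedure of Siegmund, Zhang and Yakir [12] remains valid when clusters are screened by size (Theorem 3.4 of [6]) or by more general criteria (Theorem 3.5). We take this to be the main theorem of [6], and give a self-contained proof.

### Outline

The rest of this section states the problem and reviews earlier proofs. Section 2 proves FDR control for Poisson counts. Section 3 checks that thinned counts are of this kind, and discusses the assumptions. Two arguments that serve only that discussion are left to Appendix A.

### 1.1 Statement of the problem

Let $\mathcal Z\subset\mathbb R$ be the set of permitted threshold levels, for instance an interval or a grid.

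**Key notation.**

$$
\begin{aligned}
V(z)&=\text{number of false clusters reported at level } z\\
S(z)&=\text{number of true clusters reported at level } z\\
R(z)&=V(z)+S(z)\\
\lambda(z)&=\mathbb E V(z)<\infty
\end{aligned}
$$

**Control procedure.** Fix $\alpha>0$. Say that level $z$ *passes* if $\lambda(z)\le\alpha R(z)$. Report the clusters at the lowest passing level, $\hat z$.

This is the rule of [12] and [6, §1.5 and (2.1.3)]. Those works presuppose that a lowest passing level exists. If none does, we report nothing. As usual, the procedure is taken to be a measurable function of the counts. Its error rate is

$$\mathrm{FDR}=\mathbb E\big[V(\hat z)/R(\hat z);\ V(\hat z)>0\big].$$

We use two assumptions.

**(A1)** $V$ is non-increasing in $z$. For each $z$, the count $V(z)$ is Poisson and is independent of the increments $\{V(u)-V(z):u\le z\}$.

**(A2)** The process $S\ge0$ is independent of the process $V$.

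The path of $S$ need not be monotone, and $\lambda$ need not be continuous or invertible. A rate-one Poisson process on $[0,\bar\lambda]$, as assumed in [12, Theorem 2], satisfies (A1) after the change of index $z=-\lambda$.

### 1.2 Standard approach: Optional stopping

The argument of [12], reproduced in [6, proof of Proposition 2.1], has four steps. It shows that $V/\lambda$ is a continuous-time martingale, and checks that the threshold is a stopping time. It then applies optional stopping to a threshold truncated away from $\lambda=0$, and removes the truncation by dominated convergence. To handle thinning, [6] first obtains the martingale property from a Palm calculation, using stationarity and ergodicity. We know of no other published proof of either theorem.

### 1.3 Literature review

**Martingale proofs.** The procedure is a Poisson version of that of Benjamini and Hochberg [3]. The martingale argument for the latter appears in Storey, Taylor and Siegmund [13].

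**Replacement proofs.** The shortest elementary proofs of the Benjamini–Hochberg theorem single out one null $p$-value and delete it or replace it by zero [4, 10, 7]. Concise versions are given in [2, 14]. The closest to our argument is that of Ferreira and Zwinderman [7], who compare the procedure with one whose critical values are shifted by one step. We borrow this shift, and our proof can be viewed as the Poisson counterpart of theirs.

**Poisson identities.** The identity $v\,\mathbb P(N=v)=\lambda\,\mathbb P(N=v-1)$ for $N\sim\mathrm{Poisson}(\lambda)$ underlies the Chen–Stein method [5]. Its point process form is the Mecke equation [9]. Applying such a change of measure separately at each value of a stopping time is the idea of Wald's likelihood ratio identity [11]. The splitting calculation in Section 3 is the classical colouring theorem [8].

Our contribution is to combine these ideas into a direct proof. No result from the cited works is assumed.

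## 2 Adding one false discovery

The idea is to run the procedure a second time, with one extra false discovery at every level. Let $\hat z^+$ be the threshold selected when $V$ is replaced by $V+1$.

**Theorem 1** (Control). *Under (A1) and (A2),*

$$\mathrm{FDR}=\mathbb E\left[\frac{\lambda(\hat z^+)}{R(\hat z^+)+1}\right]\le\alpha,$$

*where the ratio is $0$ if $\hat z^+$ does not exist.*

*Proof.* By (A2) we may condition on $S$ and treat it as a fixed function. Put $X=V(\hat z)$ and $X^+=V(\hat z^+)+1$, each taken to be $0$ if its threshold does not exist.

If $X=v\ge1$, then $\hat z$ is the lowest solution of

$$\lambda(z)\le\alpha\,(v+S(z)),\tag{1}$$

since $V\ge v$ at lower levels and so a lower solution would pass. Call this non-random level $z_v$. For the same reason, $X^+=v$ implies $\hat z^+=z_v$. We may therefore ignore those $v$ for which (1) has no lowest solution. For the others,

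$$\{X=v\}=\{V(z_v)=v\}\cap B_v,\qquad \{X^+=v\}=\{V(z_v)=v-1\}\cap B_v,$$

where $B_v$ is the event that no lower level passes:

$$B_v=\big\{\lambda(u)>\alpha\,\big(v+V(u)-V(z_v)+S(u)\big)\text{ for all }u<z_v\big\}.$$

By (A1), $V(z_v)$ is Poisson and independent of $B_v$. Hence $v\,\mathbb P(X=v)=\lambda(z_v)\,\mathbb P(X^+=v)$, and by (1),

$$\mathrm{FDR}=\sum_{v\ge1}\frac{v\,\mathbb P(X=v)}{v+S(z_v)}=\sum_{v\ge1}\frac{\lambda(z_v)}{v+S(z_v)}\,\mathbb P(X^+=v)\le\alpha .$$

The second sum is the expectation in the statement. □

This contains the control theorem of [12]. Their estimation theorem is the case of a single level.

**Corollary 1** (Estimation). *If $V(z)$ is Poisson and independent of $S(z)$, then*

$$\mathbb E\big[V(z)/R(z);\ V(z)>0\big]=\mathbb E\big[\lambda(z)/(R(z)+1)\big].$$

*Proof.* Take $\mathcal Z=\{z\}$ and $\alpha>\lambda(z)$. Then $\hat z=z$ whenever $V(z)>0$, and $\hat z^+=z$ always. □

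**Discussion.** None of the four steps of Section 1.2 is needed. The only probabilistic inputs are independence and the ratio of two consecutive Poisson probabilities.

The replacement proof could also be adapted to clusters. One would condition on the number of null clusters, represent them as an iid sample, and split the FDR into one term per cluster. One would then prove the replacement identity, integrate that cluster out, and average over the number of clusters. The proof above works with the counts alone and has a single sum. In exchange it uses the Poisson law, so it does not reprove the Benjamini–Hochberg theorem for a fixed number of hypotheses.

## 3 Incorporating cluster size

Following [1], the thesis models null clusters as independent random sets attached to the points of a Poisson process. Its persistence requirement [6, Definition 3.1] says that a cluster does not split as the threshold rises. Each cluster can therefore be followed upward from the lowest permitted level, $z_{min}$. We state the model in that form.

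**Definition** (Mosaic model). The null clusters at level $z_{min}$ are $A_1,\dots,A_N$, where $N\sim\mathrm{Poisson}(m)$ and the $A_i$ are iid copies of $A$, independent of $N$. Each $A_i$ records the cluster's centre, the part of it that survives at each higher level, and anything else used to decide whether to retain it.

The centres may have any distribution, so inhomogeneous rates are included.

A *thinning rule* sets $\delta(A,z)=1$ if the cluster is present and retained at level $z$, and $\delta(A,z)=0$ otherwise. From now on $V$, $S$ and $R$ count retained clusters, so that

$$V(z)=\sum_{i=1}^N\delta(A_i,z),\qquad \lambda_\delta(z)\equiv\mathbb EV(z)=m\,\mathbb P(\delta(A,z)=1).$$

The mean $\lambda_\delta(z)$ is the unthinned mean times the retention probability, written $\lambda(z)\rho(z,\delta)$ in [6].

Call $\delta$ *monotone* if it is non-increasing in $z$. Retaining the clusters of size at least $\ell$ is a monotone rule, because a cluster shrinks as the level rises. So is any lower bound on peak height, or on the volume above the threshold.

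**Theorem 2** (General thinning). *Assume the mosaic model.*

*(a) The null clusters retained at level $z$ again form a mosaic. Their number is Poisson with mean $\lambda_\delta(z)$, and they are iid with law $\mathcal L(A\mid\delta(A,z)=1)$.*

*(b) If $V(z)$ and $S(z)$ are independent, then $\lambda_\delta(z)/(R(z)+1)$ is unbiased for the FDR at level $z$.*

*(c) If $\delta$ is monotone and the processes $V$ and $S$ are independent, then the control procedure run with $\lambda_\delta$ has $\mathrm{FDR}\le\alpha$.*

*Proof.* Fix $z$ and put $p=\mathbb P(\delta(A,z)=1)$ and $q=1-p$. The probability that $k$ clusters are retained at $z$ and $j$ are not is

$$e^{-m}\frac{m^{k+j}}{(k+j)!}\binom{k+j}{k}p^kq^j=e^{-mp}\frac{(mp)^k}{k!}\cdot e^{-mq}\frac{(mq)^j}{j!}.$$

Given these numbers, the two groups are independent iid samples from the two conditional laws of $A$. This proves (a), and shows that $V(z)$ is independent of the second group. Corollary 1 gives (b).

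If $\delta$ is monotone, then $V$ is non-increasing, and every cluster in the first group is counted at every level $u\le z$. The increments $V(u)-V(z)$ therefore depend only on the second group. Thus (A1) holds, and Theorem 1 gives (c). □

Theorem 2 is Theorem 3.5 of [6], and part (c) for the size rule is its Theorem 3.4. Stationarity and ergodicity were not used.

### 3.1 A note on the assumptions

We have made explicit two conditions that the theorem statements in [6] leave to the context. Without either of them the conclusion is false. In both examples below, $\mathcal Z=\{1,2\}$ and $S\equiv0$, so the FDR is the probability of reporting anything.

**Monotonicity.** The thesis asks in §3.1 that false discovery counts be non-increasing in the threshold, but does not repeat this in Theorem 3.5. Read without that condition, Theorem 3.5(c) fails.

*Example 1.* Take a mosaic with two types of cluster. The first type has mean number $0.1$, has size 1 at level 1, and is absent at level 2. The second has mean number $0.05$, and has sizes 2 and 1 at the two levels. Retain the clusters of size exactly 1. Then $V(1)$ and $V(2)$ are independent Poisson variables with means $0.1$ and $0.05$. For $\alpha=0.1$, a level passes exactly when its count is positive. Hence $\mathrm{FDR}=1-e^{-0.15}>0.13$.

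**Independence of whole clusters.** Our model makes the clusters independent together with their behaviour at higher levels. It is not enough to have a mosaic at each level separately.

*Example 2.* For all small $\alpha$, there is a stationary ergodic pair of nested Poisson processes on the line for which the procedure, applied on $[0,1]$ without thinning, has $\mathrm{FDR}>\alpha$. The construction is in Appendix A.

Some assumption linking the levels is therefore needed. The proof in [6] supplies it by asserting that, given the counts at lower levels, each cluster survives with its Palm probability. This is what makes $V/\lambda$ a martingale there. A reader may prefer to take that property itself as the hypothesis. The levels $z_v$ cover this reading too, by discrete optional stopping.

**Proposition 1.** *Suppose that $V$ is non-increasing, that (A2) holds, and that $V(z)/\lambda(z)$ is a martingale in $z$ on the levels where $\lambda(z)>0$. Then $\mathrm{FDR}\le\alpha$.*

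The proof is in Appendix A.

## 4 Conclusion

Under (A1) and (A2), the FDR of the control procedure equals the mean of the usual FDR estimate, evaluated at the threshold chosen with one extra discovery. That estimate is at most $\alpha$ by construction. Monotone thinning of a mosaic preserves (A1), so it needs no separate control argument. As in [6] and [12], the guarantee is exact within the Poisson model. We do not bound the error made in approximating a particular noise process by that model.

## Appendix A: Proofs

**Construction for Example 2.** Let the level-1 clusters be the points of a Poisson process of rate $2\alpha$ on $\mathbb R$, with $\alpha<1$. Cut the line into unit blocks with an independent uniform offset. Independently in each block, and without regard to position, promote points to level 2 as follows.

- If the block has one point, promote it with probability $(1+\alpha)/2$.
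- If it has two points, promote both with probability $1/4$, and otherwise neither.
- If it has more, toss a fair coin for each point.

Compare this with tossing fair coins in every block. The first rule moves probability $\alpha^2e^{-2\alpha}$ from zero promotions to one, and the second moves the same amount back. The number promoted in a block is therefore still $\mathrm{Poisson}(\alpha)$, and the promoted points form a Poisson process of rate $\alpha$. The pair of processes is stationary and ergodic, being a uniform shift of iid blocks.

On $[0,1]$, the procedure reports something exactly when $V(2)\ge1$ or $V(1)\ge2$. Given $V(1)=2$, the two points share a block with probability $2/3$, and their blocks contain no other point with probability $1-O(\alpha)$. Hence

$$\mathbb P\big(V(1)=2,\ V(2)=0\big)=2\alpha^2\left(\tfrac23\cdot\tfrac34+\tfrac13\cdot\tfrac14\right)+O(\alpha^3)=\tfrac76\alpha^2+O(\alpha^3).$$

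Adding $\mathbb P(V(2)\ge1)=1-e^{-\alpha}$ gives $\mathrm{FDR}\ge\alpha+\tfrac23\alpha^2+O(\alpha^3)$, which exceeds $\alpha$ for small $\alpha$. □

**Proof of Proposition 1.** Condition on $S$. As in the proof of Theorem 1, a false discovery requires $\hat z$ to be one of the countably many levels $z_v$. Those with $\lambda(z_v)=0$ can be ignored, since $V(z_v)=0$ almost surely.

Let $F$ be a finite set of the remaining levels, let $z^*=\max F$, and write $M=V/\lambda$. The event $\{\hat z=z\}$ depends only on the counts at levels up to $z$, so

$$\sum_{z\in F}\mathbb E\left[\frac{V(z)}{R(z)};\ \hat z=z\right]\le\alpha\sum_{z\in F}\mathbb E[M(z);\ \hat z=z]=\alpha\sum_{z\in F}\mathbb E[M(z^*);\ \hat z=z]\le\alpha .$$

Now let $F$ increase to the set of all these levels. □
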